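# A lower bound for systems of pseudomonotone equilibrium problems in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate how many optimization programs over the feasible sets are needed to solve a system of $N\ge2$ pseudomonotone, Lipschitz-type continuous equilibrium problems. The Lipschitz-type constants and the stepsize defining the residuals are fixed. A common solution lies within distance $R$ of the starting point, and all $N$ residuals must be at most $\varepsilon$, where $R/\varepsilon$ is large. With a simple skipping rule, the cyclic subgradient extragradient method uses $O(NR^2/\varepsilon^2)$ programs. We prove that, in unrestricted dimension, every method which learns about the sets only through such programs needs
$$\Omega\left(\frac{NR^2/\varepsilon^2}{1+N^{-1}\ln^2(R/\varepsilon)}\right)$$
of them. This holds even if the method is randomized, knows the bifunctions completely, selects the sets adaptively and minimizes arbitrary convex functions over them. The two bounds have the same order when $N\ge\ln^2(R/\varepsilon)$, and otherwise differ by at most a squared logarithm.

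**Mathematics Subject Classification** 65K15 · 47J25 · 90C33 · 90C60

## 1 Introduction

Consider closed convex subsets $C_1,\dots,C_N$ of a real Hilbert space $H$ and bifunctions $f_i:H\times H\to\mathbb R$. The problem of common solutions to equilibrium problems (CSEP) [5] asks for $x^*\in\bigcap_iC_i$ with
$$f_i(x^*,y)\ge0,\qquad \forall y\in C_i,\quad i=1,\dots,N.\tag{1}$$
Its solution set is written $F$. The choice $f_i=0$ gives the convex feasibility problem, and $f_i(x,y)=\langle A_i(x),y-x\rangle$ gives a system of variational inequalities [4].

Korpelevich's extragradient method [10] of 1976 projects twice onto the feasible set in each iteration. In 2008, Quoc et al. [16] adapted it to equilibrium problems, with two convex programs in place of the projections. In 2011, Censor et al. [3] showed that, for variational inequalities, a half-space suffices for the second projection. In 2016, Hieu [8] combined these ideas in the step
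$$\begin{aligned}y_k&=\operatorname{argmin}\{\lambda f_i(x_k,y)+\tfrac12\|y-x_k\|^2:y\in C_i\},\\ z_k&=\operatorname{argmin}\{\lambda f_i(y_k,y)+\tfrac12\|y-x_k\|^2:y\in T_k\},\end{aligned}\tag{2}$$
where the half-space $T_k$ supports $C_i$ at $y_k$. He let $i$ run cyclically, added an explicit hybrid projection, and proved strong convergence for pseudomonotone, Lipschitz-type continuous bifunctions.

Only the first program in (2) involves a feasible set. We ask how much further the work on these sets can be reduced, for example by a better order, by storing all the half-spaces, or by using other objectives.

For one pseudomonotone variational inequality, extragradient methods reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps [6]. Bounds polynomial in the dimension and in $\ln(1/\varepsilon)$ are given in [1]. Pang [15] studied rates of hybrid projection methods for convex constraints. Lower bounds are known for bilinear saddle point problems [14], for finite sums with gradient and proximal oracles [17], and for linear-span methods for sums of monotone operators [18]. Lan [11] and Garber [7] bounded from below the number of linear minimizations and of weak proximal steps in convex optimization. These lower bounds concern convex or monotone problems and subproblems of a prescribed form.

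This paper has two aims. The first is to observe that the method of [8], with a skipping rule, needs $O(NR^2/\varepsilon^2)$ programs over the sets $C_i$ for $\varepsilon\le R$ (Theorem 3.2). The second and main aim is the lower bound in the abstract (Theorem 3.9 and Corollary 3.10). It applies to $N\ge2$ sets accessible only through programs, in a dimension polynomial in the number of programs. To our knowledge, no lower bound containing the product $NR^2/\varepsilon^2$ was known for CSEP. The product cannot be obtained by putting $N$ hard problems in orthogonal subspaces, because that also multiplies $R^2$ by $N$.

Several devices in the proof are borrowed. Chains of hidden directions go back to Nemirovski and Yudin [13], and chains with thresholds appear in Carmon et al. [2]. Sharing a random chain among many components is an idea from finite-sum lower bounds such as [17]. Our decreasing radii play the role of the offsets in Nemirovski [12]. The additional work here is to hide a chain from arbitrary convex programs and to make every subproblem pseudomonotone.

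Section 2 describes the model and recalls three lemmas. Section 3 contains both bounds, and Section 4 lists what remains open.

## 2 Preliminaries

We work under the hypotheses of [8], namely $F\neq\emptyset$ and, for each $i$:

- **(A1)** $f_i(x,x)=0$, and $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$, for $x,y\in C_i$;
- **(A2)** $f_i(x,y)+f_i(y,z)\ge f_i(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for $x,y,z\in H$;
- **(A3)** $f_i$ is weakly continuous on $H\times H$;
- **(A4)** each $f_i(x,\cdot)$ is convex and subdifferentiable on $H$.

After dividing the bifunctions by $\max\{c_1,c_2\}$ and translating, we take $c_1=c_2=1$ and $x_0=0$. Fix $\lambda\in(0,\frac12)$ and define
$$y^i(x)=\operatorname{argmin}\{\lambda f_i(x,y)+\tfrac12\|y-x\|^2:y\in C_i\},\qquad r(x)=\max_i\|x-y^i(x)\|.\tag{3}$$
The *residual* $r$ vanishes exactly on $F$.

An operator $A$ is pseudomonotone on $C$ if $\langle A(x),y-x\rangle\ge0$ implies $\langle A(y),x-y\rangle\le0$ for $x,y\in C$. Suppose that $\dim H<\infty$ and that $A_i$ is $2$-Lipschitz on $H$ and pseudomonotone on $C_i$. Then $f_i(x,y)=\langle A_i(x),y-x\rangle$ satisfies (A1)–(A4) with $c_1=c_2=1$, and $y^i(x)=P_{C_i}(x-\lambda A_i(x))$.

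**Definition 2.1** A *program* is a pair $(i,g)$, where $g:H\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and quasiconvex. A *correct answer* is a pair $(y,T)$ such that:

(i) $y$ minimizes $g$ over $C_i$;

(ii) $T=H$ if the set $\{g<g(y)\}$ is empty, and otherwise $T$ is a closed half-space containing $C_i$ whose interior misses this set.

For the program in (3), $y$ then minimizes $g$ over $T$. The optimality condition gives $w\in\partial f_i(x,\cdot)(y)$ with $T=\{v:\langle x-\lambda w-y,v-y\rangle\le0\}$. Thus $T$ is the supporting half-space used in [8].

**Definition 2.2** A *method with $n$ programs* is given $f_1,\dots,f_N$ completely, but not the sets. It poses at most $n$ programs successively, receives a correct answer to each, and returns a point $\hat x\in H$. Its choices may depend arbitrarily on earlier answers and on a random seed. All other computations are free.

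Probabilities over the seed are read as outer probabilities if an event is not measurable.

**Lemma 2.3** [8, Lemma 3.3] *Assume (A1)–(A4). Let $x_k\in H$, and let $(y_k,T_k)$ be a correct answer to the first program in (2). Then $\|z_k-x^*\|\le\|x_k-x^*\|$ for all $x^*\in F$.*

**Lemma 2.4** [9] *An $L$-Lipschitz map from a subset of a Euclidean space into that space has an $L$-Lipschitz extension to the whole space.*

**Lemma 2.5** *Let $a\geq1$ and $h\ge0$ be integers. Suppose that each of $2ah$ successive events has conditional probability at least $1/a$ given the past. Then at least $h$ of them occur with probability at least $2/3$.*

*Proof* Their number stochastically dominates a binomial variable with mean $2h$ and variance at most $2h$. By Cantelli's inequality, this variable is at most $h-1$ with probability at most $2h/(2h+(h+1)^2)\le1/3$. □

## 3 Main results

We begin with the upper bound. The following is Algorithm 3.1 of [8] with $\gamma_k=1/2$, except that steps with a small residual are skipped.

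**Algorithm 3.1** (Cyclic method with skipping)

**Initialization.** Take $x_0=0$, $k=0$ and $\varepsilon>0$.

**Step 1** For $i=(k\bmod N)+1$, obtain $(y_k,T_k)$ from the first program in (2).

**Step 2** If $\|x_k-y_k\|\le\varepsilon$, put $x_{k+1}=x_k$ and call the iteration *skipped*. Otherwise compute $z_k$ from (2) and put $x_{k+1}=P_{H_k\cap W_k}(0)$, where
$$H_k=\{v:\|v-z_k\|\le\|v-x_k\|\},\qquad W_k=\{v:\langle x_k,v-x_k\rangle\ge0\}.$$

**Step 3** After $N$ consecutive skipped iterations, return the current point. Otherwise increase $k$ by one and repeat from Step 1.

**Theorem 3.2** *Assume (A1)–(A4) with $c_1=c_2=1$ and $\operatorname{dist}(0,F)\le R$. Put $\vartheta=\sqrt{\lambda/(1-\lambda)}<1$. Algorithm 3.1 returns a point with residual at most $\varepsilon$ after at most*
$$N\left(1+\frac{4R^2}{(1-\vartheta)^2\varepsilon^2}\right)$$
*programs over the sets $C_i$.*

*Proof* Lemma 2.3 gives $F\subset H_k$ at each iteration that is not skipped. As in [8], induction and the characterization of the projection give $F\subset W_k$. Hence $\|x_k\|\le R$. Since $x_{k+1}\in W_k$, we have $\|x_{k+1}-x_k\|^2\le\|x_{k+1}\|^2-\|x_k\|^2$, and so $\sum_k\|x_{k+1}-x_k\|^2\le R^2$.

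Suppose that iteration $k$ is not skipped. The points $y_k$ and $z_k$ minimize their $1$-strongly convex objectives over $T_k$. Adding the two resulting inequalities and using (A2), we get
$$\|z_k-y_k\|^2\le\lambda\big(f_i(x_k,z_k)-f_i(x_k,y_k)-f_i(y_k,z_k)\big)\le\lambda\|x_k-y_k\|^2+\lambda\|z_k-y_k\|^2.$$
Thus $\|z_k-y_k\|\le\vartheta\|x_k-y_k\|$. Since $x_{k+1}\in H_k$,
$$2\|x_{k+1}-x_k\|\ge\|x_k-z_k\|\ge(1-\vartheta)\varepsilon .$$
So at most $4R^2/((1-\vartheta)\varepsilon)^2$ cycles contain an iteration that is not skipped. Finally, $N$ consecutive skipped iterations test all $N$ problems at the same point. □

We turn to the lower bound and first construct the sets. They conceal a chain divided into stages. To pass a stage, a method must either uncover its $4N$ links gradually or find the one set in which these links are tied together.

Fix integers $n\ge N\ge2$. Put $h=\lceil4(n+1)/N\rceil$ and $q=\min\{\lfloor N/2\rfloor,24h+1\}$. Let $m$ be the least multiple of $q$ with $m\ge24h+1$, and set
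$$\ell=4N,\qquad K=m\ell,\qquad b=16+\frac{\ln(4m/q)}{\sqrt q},\qquad R_0=4b\sqrt m,$$
$$\delta=\frac1{100\sqrt\ell},\qquad s=\left\lceil\frac{24(n+1)K^2R_0^2}{\delta^2}\right\rceil.$$
We have $h\le7n/N$ and $m\le338n/N$. Either $m=q$, or $q\ge N/3$ and $4m/q\le676n$. In both cases $b\le23(1+N^{-1/2}\ln n)$, so
$$R_0\le1700\sqrt{n/N}\,\big(1+N^{-1/2}\ln n\big).\tag{4}$$

The indices $1,\dots,K$ are called *links*. Write $k_j=(j-1)\ell$. For $1\le j\le m$, *stage* $j$ consists of the links $k_j+1,\dots,k_{j+1}$. The stages are grouped into $m/q$ *periods* of $q$ consecutive stages. For $1\le i\le q$, let $\Gamma_i$ be the set of stages $j\equiv i\pmod q$. Thus $\Gamma_q$ consists of the last stages of the periods. For $0\le k\le K$, put
$$\rho_k=\begin{cases}\sqrt q&\text{if }k=k_j\text{ with }j\in\Gamma_q,\\ 1&\text{for the other multiples }k\text{ of }\ell,\\ \ell^{-1/2}&\text{otherwise.}\end{cases}$$
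Then $\sum_k\rho_k^2\le3m$ and $\delta\le\rho_k/100$.

Let $H=(\mathbb C^s)^{K+1}$, regarded as a real Euclidean space with blocks numbered $0,\dots,K$. Let $B$ be its closed unit ball and let $J$ be multiplication by $\sqrt{-1}$. Fix a standard basis vector $u_0$ of block $0$. The *hidden data* $(u,o)$ are:

- for each link $k$, a vector $u_k=J^pe$, where $e$ is one of the $s$ standard basis vectors of block $k$ and $p\in\mathbb Z_4$;
- for each stage $j$, an *owner* $o_j\in\{q+1,\dots,N\}$.

For $t\in\mathbb R^K$, with $t_0=t_{K+1}=0$, define
$$X(t)=\sum_{k=0}^K\rho_k\big(t_ku_k+t_{k+1}(u_k+Ju_k)\big).\tag{5}$$
Let $Q$ be the polytope of those $t\in[0,b]^K$ whose minimum on each stage, and on each period, is attained at its last link. Let $Q_i$ consist of those $t\in Q$ that are constant on every stage owned by $i$.

Let $I_i$ consist of the last links of all stages, together with all links of the stages not owned by $i$. If $k\in I_i$, setting the coordinates after $k$ equal to zero maps $Q_i$ into itself. Put $\delta_k=\delta(1-k/(2K))$ and, for $k\in I_i$,
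$$S_k^i=\{X(t):t\in Q_i,\ t_l=0\text{ for }l>k\},$$
$$D_k^i=\operatorname{conv}\bigcup_{l\in I_i,\ l\le k}(S_l^i+\delta_lB),\qquad \widehat D_k^i=D_k^i+[0,b\rho_k]\,(u_k+Ju_k).$$
These compact convex sets do not depend on $u_{k+1},\dots,u_K$. The feasible sets are
$$C_i=D_K^i,\qquad i=1,\dots,N.$$
Since $\|X(t)\|^2\le15b^2m$ on $Q$,
$$0\in X(Q_i)\subset C_i\subset X(Q_i)+\delta B\subset R_0B.\tag{6}$$
The sets $C_1,\dots,C_q$ coincide and depend only on $u$. We denote this set by $C^u$.

**Lemma 3.3** *Fix the owners, the vectors $u_1,\dots,u_{k-1}$, and a program $(i,g)$ with $k\in I_i$. For at least a quarter of the choices of $u_k$,*
$$\min_{D_k^i}g=\min_{\widehat D_k^i}g.\tag{7}$$

*Proof* Fix a standard basis vector $e$ of block $k$ and write $e_p=J^pe$. It suffices to prove (7) for one of these four choices.

By (5), there is a convex set $E\subset H\times[0,\infty)$, independent of $u_k$, with $D_k^i=\{v+au_k:(v,a)\in E\}$. Also $e_p+Je_p=e_p-e_{p-1}$. Thus, for $u_k=e_p$, a minimizer of $g$ over $\widehat D_k^i$ has the form
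$$y_p=v_p+a_pe_p+\beta_p(e_p-e_{p-1}),\qquad (v_p,a_p)\in E,\quad\beta_p\ge0.$$
Choose $p^*$ maximizing $g(y_p)$, and let
$$d_p=a_p(e_p-e_{p^*})+\beta_p(e_p-e_{p-1}).$$
For any $\xi\in H$, an index $p$ minimizing $\langle\xi,e_p\rangle$ satisfies $\langle\xi,d_p\rangle\le0$. By separation, some convex combination $\sum\mu_pd_p$ is zero. Consequently,
$$\sum\mu_py_p=\sum\mu_p(v_p+a_pe_{p^*})$$
belongs to $D_k^i$ when $u_k=e_{p^*}$. By quasiconvexity, the value of $g$ there is at most $g(y_{p^*})$. Since $D_k^i\subset\widehat D_k^i$, (7) follows. □

We answer programs by a procedure called the *scan*. It visits $k=1,\dots,K$ in order. At link $k$, let $(i,g)$ be the program awaiting an answer. If $k\notin I_i$ or (7) fails, the scan moves on. Otherwise it returns a minimizer $y$ of $g$ over $D_k^i$, together with a set $T$.

If $\{g<g(y)\}$ is empty, then $T=H$. If not, this convex set misses $\widehat D_k^i$, so there is a unit vector $\nu$ with
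$$c:=\max_{v\in\widehat D_k^i}\langle\nu,v\rangle\le\inf_{g(v)<g(y)}\langle\nu,v\rangle ,$$
and we take $T=\{v:\langle\nu,v\rangle\le c\}$. These choices follow a fixed rule depending only on $g$, $D_k^i$ and $\widehat D_k^i$. The scan then goes to link $k+1$ with the next program.

**Lemma 3.4** *Let an infinite sequence of programs be posed by a deterministic rule, each depending only on the earlier answers. Choose all $u_k$ and $o_j$ independently and uniformly. With probability at least $1/2$, the scan answers the first $n+1$ programs correctly, at links $k\le k_m$.*

*Proof* We first count the answers. Let $h_0=\lfloor(N-q)/2\rfloor$. Call a stage *good* if at least $h_0+1$ answers are given in it. Note that $h_0+1>N/4$.

Condition on the data of the stages before $j$. Consider an auxiliary scan of stage $j$ in which this stage has no owner. It is independent of $o_j$. Since $\ell-1\ge8h_0$, Lemmas 3.3 and 2.5 show that, with probability at least $2/3$, it gives $h_0$ answers before the last link of the stage.

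These $h_0$ programs involve at most $h_0$ indices $i$. The owner $o_j$ avoids them with conditional probability at least $1/2$, and then the true scan gives the same $h_0$ answers. The last link belongs to every $I_i$, so it gives one more answer with conditional probability at least $1/4$. Hence stage $j$ is good with conditional probability at least $1/12$.

As $m-1\ge24h$, Lemma 2.5 gives $h$ good stages among the first $m-1$ with probability at least $2/3$. These stages contain at least $n+1$ answers.

Next we check correctness. An answer with $T=H$ is correct. Consider any other answer, given at link $k$, and let $\Pi$ be the orthogonal projection onto $\bigoplus_{l>k}\mathbb Cu_l$. Suppose that
$$\|\Pi\nu\|<\frac{\delta}{2KR_0}.\tag{8}$$
Let $l\in I_i$, $l>k$ and $X(t)\in S_l^i$. Truncating $t$ after $k$ gives
$$X(t)=x'+t_{k+1}\rho_k(u_k+Ju_k)+\Pi X(t),\qquad x'\in S_k^i.$$
The sum of the first two terms and $\delta_k\nu$ lies in $\widehat D_k^i$. Therefore
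$$\langle\nu,X(t)\rangle+\delta_l<c-\delta_k+\frac{\delta}{2K}+\delta_l\le c.$$
So $S_l^i+\delta_lB$ lies in the interior of $T$. It follows that $C_i\subset T$ and $C_i\cap\partial T\subset D_k^i$. The set $\{g<g(y)\}$ misses both $D_k^i$ and the interior of $T$, and hence it misses $C_i$. The answer is correct.

Given the owners, the event that a specified answer is given at link $k$, and that answer itself, depend only on $u_1,\dots,u_k$. Averaging over the later vectors gives $\mathbb E\|\Pi\nu\|^2\le1/s$. By Markov's inequality, (8) fails for one of the first $n+1$ answers with probability at most $4(n+1)K^2R_0^2/(\delta^2s)\le1/6$. The lemma follows since $2/3-1/6=1/2$. □

The bifunctions will come from the next lemma. We write $a_+=\max\{a,0\}$.

**Lemma 3.5** *Let $\varphi_1,\dots,\varphi_K:H\to(0,\infty)$ be convex functions with locally Lipschitz gradients, and suppose that $\sum_k\varphi_k(x^*)\le1/2$ at some point $x^*$. Define*
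$$\omega_k=\min\left\{1,\frac{(1-\sum_{l<k}\varphi_l)_+}{\varphi_k}\right\},\qquad V=\sum_k\omega_k\nabla\varphi_k,$$
$$Z=\sum_k\omega_k\varphi_k=\min\Big\{1,\sum_k\varphi_k\Big\},\qquad G=(4Z-3)_+\frac V{\|V\|},$$
*with $G=0$ where $Z\le3/4$. Then:*

(i) *$G$ is well defined, locally Lipschitz and pseudomonotone on $H$, with $\|G\|\le1$ and $G(x^*)=0$.*

(ii) *If $\varphi_k(x)\ge1$, then $Z(x)=1$, and $V(x)$ and $G(x)$ are determined by the values and gradients of $\varphi_1,\dots,\varphi_k$ at $x$.*

(iii) *Suppose that each $\varphi_k$ is either constant or of the form $\exp(a_k-\langle x,e_k\rangle)$, where the $e_k$ are orthonormal and at least one exponential occurs. Then $V$ has no zero and $V/\|V\|$ is $\sqrt2$-Lipschitz on $H$.*

*Proof* (i) Convexity gives
$$\langle V(y),x-y\rangle\le\sum_k\omega_k(y)\varphi_k(x)-Z(y).\tag{9}$$
Taking $x=x^*$ shows that $V\ne0$ where $Z>1/2$. All assertions except pseudomonotonicity follow.

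Suppose that $\langle G(x),y-x\rangle\ge0$ and $\langle G(y),x-y\rangle>0$. Then $Z(y)>3/4$, and (9) gives the first inequality in
$$\sum_k\omega_k(y)\varphi_k(x)>Z(y),\qquad \sum_k\omega_k(x)\varphi_k(y)\ge Z(x).\tag{10}$$
It implies $Z(x)>3/4$, so (9) with $x$ and $y$ exchanged gives the second.

Every weight vector has the form $(1,\dots,1,a,0,\dots,0)$ with $a\in[0,1]$, so any two are comparable coordinatewise. If $\omega(y)\le\omega(x)$, the first inequality in (10) yields $Z(y)<Z(x)\le1$. Then $\omega(y)=\omega(x)=(1,\dots,1)$, and the second yields $Z(y)\ge Z(x)$, a contradiction. Otherwise $\omega(x)\le\omega(y)$ and $\omega(x)\ne\omega(y)$. Then $Z(x)=1$, and the second inequality yields $Z(y)>1$, which is impossible.

(ii) In this case $\omega_l(x)=0$ for all $l>k$.

(iii) Here $V=-\sum\pi_ke_k$, where $\pi_k=\omega_k\varphi_k$ and the sum runs over the exponentials. The constants add up to at most $1/2$, so the first $\pi_k$ is positive.

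Outside a null set, no partial sum of the $\varphi_k$ equals $1$. At such a point let $k^*$ be the first index at which the partial sum exceeds $1$, or $K+1$ if there is none. In a direction $v$, the derivative of $\pi_k$ is
$$-\pi_k\langle v,e_k\rangle\ \ (k<k^*),\qquad \sum_{l<k^*}\pi_l\langle v,e_l\rangle\ \ (k=k^*),\qquad 0\ \ (k>k^*).$$
Hence $\|V'v\|^2\le2\|V\|^2\|v\|^2$. The locally Lipschitz map $V/\|V\|$ therefore has a derivative of norm at most $\sqrt2$ almost everywhere. □

For each link put $\tau_k(x)=\langle x,Ju_{k-1}\rangle/\rho_{k-1}$, so that $\tau_k(X(t))=t_k$. For $1\le i\le q$, let $G_i^u$ be the operator of Lemma 3.5 for
$$\varphi_k=\begin{cases}\exp\big(\sqrt q\,(15-\tau_k)\big)&\text{if }i=q\text{ and }k=k_j+1,\ j\in\Gamma_q,\\[2pt] \frac1{4K}+(9-\tau_k)_+^2&\text{if }i<q\text{ and }k=k_j+1,\ j\in\Gamma_i,\\[2pt] \frac1{4K}+(2-\tau_k)_+^2&\text{otherwise,}\end{cases}\tag{11}$$
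with $x^*=X(b,\dots,b)$. The choice of $b$ gives $\sum_k\varphi_k(x^*)\le1/2$. In all three cases, $\tau_k(x)\le1$ implies $\varphi_k(x)\ge1$.

For $i=q$ we also need the family in which every nonexponential function in (11) is replaced by $1/(4K)$. Let $\widetilde G^u$ be its map $V/\|V\|$. Since $\rho_{k_j}=\sqrt q$ for $j\in\Gamma_q$, Lemma 3.5(iii) shows that $\widetilde G^u$ is $\sqrt2$-Lipschitz.

The operators $G_i^u$ depend on $u$ and may have large Lipschitz constants. We shall join them into one operator and multiply it by a positive factor which is small where the operator varies quickly.

Let $M_k(x)\ge M_k'(x)$ be the two largest absolute values among the $2s$ real coordinates of block $k$ of $x$. For each stage put
$$\alpha_j(x)=\frac{M'_{k_j}(x)}{\rho_{k_j}},\qquad \eta_j(x)=\frac{M_{k_{j+1}}(x)-M'_{k_{j+1}}(x)}{\rho_{k_{j+1}}}.$$
These functions do not depend on the hidden data, and are $1$-Lipschitz and $2$-Lipschitz, respectively. By (5), they recover the first and last coordinates of a stage:
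$$\alpha_j(X(t))=t_{k_j+1},\qquad \eta_j(X(t))=t_{k_{j+1}},\qquad t\in Q.$$
By (6), every $x\in C^u$ has a *profile*, that is, some $t\in Q$ with $\|x-X(t)\|\le\delta$. For a profile,
$$|\tau_k(x)-t_k|\le0.01,\qquad |\alpha_j(x)-t_{k_j+1}|\le0.01,\qquad |\eta_j(x)-t_{k_{j+1}}|\le0.02.\tag{12}$$
With the convention $\min\emptyset=+\infty$, define
$$\psi_j=\begin{cases}\min\Big\{14-\alpha_j,\ \min\limits_{p<j}(\eta_p-3)\Big\}&\text{if }j\in\Gamma_q,\\[4pt] \min\Big\{7-\alpha_j,\ \min\limits_{p<j}(\eta_p-3),\ \min\limits_{p<j,\,p\in\Gamma_i}(\alpha_p-10)\Big\}&\text{if }j\in\Gamma_i,\ i<q,\end{cases}$$
$$\theta_i=\min\Big\{1,\ \max_{j\in\Gamma_i}(\psi_j)_+\Big\}.$$
Each $\theta_i:H\to[0,1]$ is $2$-Lipschitz and independent of the hidden data.

**Lemma 3.6** *Let $x\in C^u$, $j\in\Gamma_i$ and $\psi_j(x)>0$. Then $\varphi_{k_j+1}(x)\ge1$. Moreover, $G_i^u(x)=-Ju_{k_j}$ if $i<q$, and $G_i^u(x)=\widetilde G^u(x)$ if $i=q$.*

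*Proof* A profile is minimal at the last link of each stage. Hence (12) gives $\tau_k(x)>2$ for all $k\le k_j$. If $i<q$, it also gives $\tau_{k_p+1}(x)>9$ for $p\in\Gamma_i$ with $p<j$. Thus every nonexponential $\varphi_k$ with $k\le k_j$ has value $1/(4K)$ and zero gradient at $x$.

Finally, $\tau_{k_j+1}(x)<8$ if $i<q$, and $\tau_{k_j+1}(x)<15$ if $i=q$. So $\varphi_{k_j+1}(x)\ge1$, and Lemma 3.5(ii) gives both formulas. □

**Lemma 3.7** *There are $\Lambda\ge1$ and $2$-Lipschitz operators $A_1,\dots,A_q:H\to H$, independent of the hidden data, such that for every $u$,*
$$A_i=\tfrac25\big(\theta_i+\Lambda^{-1}\big)G_i^u\quad\text{on }C^u.\tag{13}$$

*Proof* Let $x\in C^u$ and $x'\in C^{u'}$ have profiles $t$ and $t'$. We first show that
$$u_k\ne u_k'\ \text{ and }\ t_k,t_k'\ge0.9\quad\Longrightarrow\quad\|x-x'\|\ge\rho_k.\tag{14}$$
Compare the $k$th blocks in (5). If $u_k$ and $u_k'$ lie in different complex lines, these blocks are orthogonal, with norms at least $0.9\rho_k$. Otherwise, after exchanging the points if necessary, $u_k'\in\{Ju_k,-u_k\}$. The components of the two blocks along $(u_k-Ju_k)/\sqrt2$ are then $\rho_kt_k/\sqrt2$ and at most $-\rho_kt_k'/\sqrt2$. In both cases $\|x-x'\|\ge0.9\sqrt2\rho_k-2\delta\ge\rho_k$.

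The finitely many operators $G_i^u$ have a common Lipschitz constant $\Lambda\ge2\sqrt\ell$ on $R_0B$. We claim that
$$\|G_i^u(x)-G_i^{u'}(x')\|\le\Lambda\|x-x'\|.\tag{15}$$
For $u\ne u'$, let $k$ be the first index with $u_k\ne u'_k$. The functionals $\tau_1,\dots,\tau_k$ are the same for $u$ and $u'$. If $\tau_k\le1$ at one of the two points, then $G_i^u$ and $G_i^{u'}$ agree at that point by Lemma 3.5(ii), and (15) follows. Otherwise (12) and (14) give $\|x-x'\|\ge\ell^{-1/2}$, and (15) follows because both operators are bounded by $1$.

Thus the restrictions $G_i^u|_{C^u}$ define a single $\Lambda$-Lipschitz map $G_i$ on $U=\bigcup_uC^u$.

Next we show that $G_i$ is $2$-Lipschitz on $U\cap\{\theta_i>0\}$. Let $\psi_j(x)>0$ and $\psi_{j'}(x')>0$, where $j,j'\in\Gamma_i$ and, by symmetry, $j\le j'$. We may assume $\|x-x'\|<1$. For $2\le p\le j$, we have $\eta_{p-1}>3$ at both points. By (12) and (14), $u_{k_p}=u'_{k_p}$ for all $p\le j$.

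If $i=q$, Lemmas 3.6 and 3.5(ii) give $G_q(x)=\widetilde G^{u'}(x)$ and $G_q(x')=\widetilde G^{u'}(x')$, and $\widetilde G^{u'}$ is $\sqrt2$-Lipschitz. If $i<q$, then $j<j'$ would imply $\alpha_j(x)<7$ and $\alpha_j(x')>10$, contrary to $\|x-x'\|<1$. Hence $j=j'$, and $G_i(x)=G_i(x')$ by Lemma 3.6.

For all $x,x'\in U$ we now have
$$\begin{aligned}\|\theta_i(x)G_i(x)-\theta_i(x')G_i(x')\|&\le|\theta_i(x)-\theta_i(x')|+\min\{\theta_i(x),\theta_i(x')\}\,\|G_i(x)-G_i(x')\|\\&\le4\|x-x'\|.\end{aligned}$$
Therefore $\frac25(\theta_i+\Lambda^{-1})G_i$ is $2$-Lipschitz on $U$, and Lemma 2.4 extends it to $H$. □

Put $A_i=0$ for $i>q$, and $f_i(x,y)=\langle A_i(x),y-x\rangle$ for all $i$. Multiplication by a strictly positive function preserves pseudomonotonicity. Hence (13) shows that (A1)–(A4) hold with $c_1=c_2=1$ for all hidden data. The point $x^*=X(b,\dots,b)$ lies in every $C_i$ and is a zero of every $A_i$, so $F\ne\emptyset$.

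**Lemma 3.8** *If $x\in H$ and $P_{C_1}(x)\in D_k^1$ for some $k\le k_m$, then $r(x)\ge\lambda/50$.*

*Proof* We may assume $r(x)\le0.01$. By (6), choose $\bar y^i\in X(Q_i)$ within $\delta$ of $y^i(x)$. Then $\|\bar y^i-x\|\le0.02$. Since $\alpha_j=\eta_j$ on $X(Q_{o_j})$, we obtain $\eta_j(x)\ge\alpha_j(x)-0.06$. Hence, for all $i$ and $j$,
$$|\alpha_j(\bar y^i)-\alpha_j(x)|\le0.02,\qquad \eta_j(\bar y^i)\ge\alpha_j(x)-0.1.\tag{16}$$
The function $\alpha_m$ vanishes on $S_k^1$, and $\|x-P_{C_1}(x)\|\le r(x)$. So $\alpha_m(x)\le0.02$. Let $j^*$ be the first stage with $\alpha_{j^*}(x)\le5$.

We shall find $i\le q$ and numbers $d_1,\dots,d_m\ge0$ such that $d_j=0$ whenever $\alpha_j(\bar y^i)>b-1$, and
$$\theta_i(\bar y^i)=1,\qquad \sum_jd_j^2\le1,\qquad -\sum_jd_j\langle G_i^u(\bar y^i),Ju_{k_j}\rangle\ge\frac89.\tag{17}$$

*Case 1: some $j\in\Gamma_q$ with $j\le j^*$ has $\alpha_j(x)\le12$.* Take $i=q$. By (16), $\psi_j(\bar y^q)\ge1$. Lemma 3.6 gives
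$$G_q^u(\bar y^q)=-\sum_{p\in\Gamma_q}\frac{\pi_p}{\|\pi\|}Ju_{k_p},\qquad 0\le\pi_p\le\exp\big(\sqrt q\,(15-\alpha_p(\bar y^q))\big).$$
Here $\sum\pi_p\ge3/4$, because $Z=1$ and the constant functions contribute at most $1/4$. Hence $\|\pi\|\ge\frac34\sqrt{q/m}$.

If $\alpha_p(\bar y^q)>b-1$, then $\pi_p\le q/(4m)$. These entries together have norm at most $\frac14\sqrt{q/m}\le\|\pi\|/3$. Put $d_p=\pi_p/\|\pi\|$ for the remaining $p\in\Gamma_q$, and $d_p=0$ elsewhere. Then (17) holds.

*Case 2: there is no such $j$.* Then $j^*\in\Gamma_i$ for some $i<q$. Each $p\in\Gamma_i$ with $p<j^*$ lies in a period whose last stage $p'$ precedes $j^*$. The definition of $Q$ and (16) give
$$\alpha_p(\bar y^i)\ge\eta_{p'}(\bar y^i)>11.9.$$
Together with (16), this shows that $\psi_{j^*}(\bar y^i)\ge1$. By Lemma 3.6, (17) holds with $d_{j^*}=1$ and all other $d_j$ zero.

In either case write $\bar y=\bar y^i=X(t)$ and $y=y^i(x)$. Increase each $t_{k_j+1}$ by $d_j/\rho_{k_j}$. No last link changes and no coordinate exceeds $b$, so the new vector $t'$ lies in $Q=Q_i$. Thus $z=X(t')\in C_i$. By (5),
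$$\|z-\bar y\|\le\sqrt3,\qquad \langle z-\bar y,Ju_{k_j}\rangle=d_j.$$
Since $G_i^u(\bar y)$ lies in the span of the vectors $Ju_{k_j}$, relations (13) and (17) give $\langle A_i(\bar y),\bar y-z\rangle\ge16/45$. Also $\|A_i(\bar y)\|\le4/5$, $\|y-\bar y\|\le0.01$ and $\|y-z\|\le2$. Hence
$$\langle A_i(y),y-z\rangle\ge\tfrac{16}{45}-0.008-0.04>0.3 .$$
On the other hand, $y=P_{C_i}(x-\lambda A_i(x))$ implies
$$\lambda\langle A_i(y),y-z\rangle\le(1+2\lambda)\|x-y\|\,\|y-z\|\le4r(x).$$
Therefore $r(x)\ge0.075\lambda\ge\lambda/50$. □

**Theorem 3.9** *Let $n\ge N\ge2$, $R>0$ and $\lambda\in(0,\frac12)$. There are a Euclidean space of dimension $O(n^5\ln^2n)$ and bifunctions $f_i(x,y)=\langle A_i(x),y-x\rangle$ on it with the following property. For every randomized method with $n$ programs, there are compact convex sets $C_1,\dots,C_N\subset RB$ containing $0$, and a rule for giving correct answers, such that:*

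(i) *(A1)–(A4) hold with $c_1=c_2=1$, and $F\ne\emptyset$;*

(ii) *with probability at least $1/2$, the output satisfies*
$$r(\hat x)\ge10^{-5}\,\frac{\lambda R}{1+N^{-1/2}\ln n}\,\sqrt{\frac Nn}.\tag{18}$$

*Proof* Replacing $C_i$ by $aC_i$ and $A_i$ by $aA_i(\cdot/a)$, where $a>0$, preserves the hypotheses and multiplies residuals by $a$. So we may assume $R=R_0$ and use the construction above. Its dimension is $2s(K+1)=O(n^5\ln^2n)$, and (i) has been checked.

For given hidden data, answer programs by the scan as long as it supplies correct answers, and afterwards give any correct answers. This rule does not use the seed.

Fix the seed and pad the method to exactly $n$ programs. Append the program $(1,\|\cdot-\hat x\|^2)$ and repeat it indefinitely. Extend the method arbitrarily to histories containing incorrect answers. The bifunctions do not depend on the hidden data, so Lemma 3.4 applies. For at least half of the hidden data, $P_{C_1}(\hat x)\in D_k^1$ with $k\le k_m$. For these data, Lemma 3.8 gives $r(\hat x)\ge\lambda/50$.

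There are finitely many hidden data. Averaging over the seed, one choice of them gives $r(\hat x)\ge\lambda/50$ with probability at least $1/2$. By (4), this implies (18). □

**Corollary 3.10** *Let $N\ge2$ and $\kappa=10^{-5}\lambda R/\varepsilon\ge2$. Let $n^*$ be the least $n$ for which some method with $n$ programs achieves $r(\hat x)\le\varepsilon$ with probability greater than $1/2$, whichever correct answers it receives, on every finite-dimensional problem (1) satisfying (A1)–(A4) with $c_1=c_2=1$ and $\operatorname{dist}(0,F)\le R$. Then*
$$\frac{N\kappa^2}{4\,(1+N^{-1/2}\ln\kappa)^2}\le n^*\le N\left(1+\frac{4R^2}{(1-\vartheta)^2\varepsilon^2}\right).$$
*In particular, for fixed $\lambda$ and $N\ge\ln^2(R/\varepsilon)$, we have $n^*=\Theta(NR^2/\varepsilon^2)$.*

*Proof* The upper bound is Theorem 3.2. Theorem 3.9 with $n=\max\{n^*,N\}$ gives
$$\kappa\le\sqrt{n/N}\,\big(1+N^{-1/2}\ln n\big).$$
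Since $\ln N<\sqrt N$ and $\kappa\ge2$, this excludes $n=N$, so $n=n^*$. If $n\ge N\kappa^2$, we are done. Otherwise $1+N^{-1/2}\ln n\le2(1+N^{-1/2}\ln\kappa)$, and the lower bound follows. □

**Remark 3.11** Each $C_i$ in the construction is the sum of a convex set and a ball, so it has a unique supporting half-space at each boundary point. A program with a finite strictly convex objective therefore has only one correct answer. For such programs, the lower bound does not depend on how ties are broken.

**Remark 3.12** Theorem 3.9 applies to Algorithm 3.1 of [8] and to the parallel method of [4]. It also applies to their variants with inertia, random orders or any number of stored half-spaces. Since objectives may take the value $+\infty$, it covers programs over the intersection of one $C_i$ with any known closed convex set.

## 4 Conclusions

Under (A1)–(A4), in unrestricted dimension and for large $R/\varepsilon$, the cyclic subgradient extragradient method with skipping uses the optimal order of programs over the feasible sets when $N\ge\ln^2(R/\varepsilon)$. For smaller $N\ge2$, any other method can save at most a factor of order $1+N^{-1}\ln^2(R/\varepsilon)$. We have not determined whether such a saving is possible.

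Our examples are required to be pseudomonotone only on their feasible sets, as in (A1). The lower bound makes no claim about monotone bifunctions, or about feasible sets that are given explicitly.

## References

1. Anagnostides, I.; Farina, G.; Sandholm, T.; Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
2. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
3. Censor, Y.; Gibali, A.; Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Censor, Y.; Gibali, A.; Reich, S.; Sabach, S.: Common solutions to variational inequalities. Set-Valued Var. Anal. **20**, 229–247 (2012)
5. Combettes, P.L.; Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
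6. Dang, C.D.; Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
7. Garber, D.: Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423 (2026)
8. Hieu, D.V.: Cyclic subgradient extragradient methods for equilibrium problems. Arab. J. Math. **5**, 159–175 (2016)
9. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)
10. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
11. Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013)
12. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
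13. Nemirovski, A.S.; Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Ouyang, Y.; Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
15. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
16. Quoc, T.D.; Muu, L.D.; Hien, N.V.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
17. Woodworth, B.; Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
18. Zhou, Q.: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
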